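# Deterministic Learning of Lexicographic Orders in Few Passes, With and Without Withdrawals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sample Evaluation algorithm of Dombi, Imreh and Vincze finds an importance order of $n$ criteria by reading the sample $n$ times. We determine, up to a factor polynomial in $n$, the memory needed by a deterministic algorithm that reads it only $p$ times, with no restriction on running time. If examples can be added and later withdrawn, in a record of up to $4^{n^2}$ operations, the answer is $\lambda_p^n$, where $\lambda_p>1$ solves $\lambda^p=\lambda^{p-1}+1$. For two passes the base is the golden ratio. On such records a deterministic algorithm with polynomial memory needs $\Omega(n)$ passes, so Sample Evaluation is optimal up to a constant factor. For samples of unrestricted length without withdrawals, the answer drops to $2^{n/p}$.

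**Keywords:** Multiple criteria analysis, Learning, Lexicographic decision, Streaming algorithms, Lower bounds

## 1 Introduction

Users can rarely state the parameters of a multicriteria decision model, so these are often inferred from examples. In the lexicographic model (Fishburn 1974) the parameter is the importance order of the criteria. Dombi, Imreh and Vincze (2007) learn it with their Sample Evaluation algorithm, SamEv, which finds the criteria one at a time and scans the sample once for each. A greedy method of the same kind was studied by Schmitt and Martignon (2006), and for decision lists by Rivest (1987).

Dombi *et al.* also showed that an adversary can make the sample exponentially long before it determines the order. Such a sample does not fit in memory, and the number of scans becomes a natural cost. A decision maker may also take back earlier judgements. SamEv copes with this if it counts the examples that exclude each candidate. We ask how far its $n$ scans can be reduced.

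The closest lower bounds we know concern examples that compare just two criteria, where the problem is topological sorting. Chakrabarti *et al.* (2020), building on Guruswami and Onak (2016), proved that $p$ passes then require $n^{1+\Omega(1/p)}/p^{O(1)}$ bits. This special case cannot give superpolynomial bounds, since $n^2$ counters store the whole input. For linear programs with $n$ variables and $m$ constraints, Assadi *et al.* (2019) gave a randomized algorithm with $O(nr)$ passes and $m^{1/r}\mathrm{poly}(n,\log m)$ memory, which saves no passes over SamEv. Chen *et al.* (2022) proved multi-pass lower bounds for proper learning of a specially constructed class. Streams with deletions are often analysed by reduction to linear sketches (Li *et al.* 2014), but this requires very long streams (see Kallaugher and Price 2020). We use a direct argument in which all counts have polynomially many bits.

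Our model is as follows. The set of criteria is $X=\{1,\dots,n\}$. An exchange value (EV) vector is a nonzero $v\in\{-1,0,1\}^n$, and $v^+$ and $v^-$ are the sets of its positive and negative coordinates. An importance order evaluates $v$ to the sign of its most important nonzero coordinate. By reversing vectors we may assume that all examples are evaluated to $+1$. A *sample* is thus a multiset of EV vectors, and an order is *consistent* with it if it evaluates each of them to $+1$.

The input is a *record* of at most $m$ operations, where $m\ge2$. Each operation adds a vector or withdraws one copy of a vector that is present. The sample is what remains at the end. A record without withdrawals is *append-only*.

For example, after adding $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$ there is no consistent order. If the third vector is then withdrawn, the only consistent order is $1,2,3$.

An algorithm *evaluates* a record if it returns a consistent order or correctly reports that none exists. It reads the record $p$ times in the same order, where $1\le p<n$. It has $s$ bits of memory, and its answer is determined by its final state. All algorithms in this paper are deterministic, and their running time is unrestricted.

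Let $\lambda=\lambda_p$ be the unique solution greater than $1$ of
$$\lambda^p=\lambda^{p-1}+1.$$
Thus $\lambda_1=2$, $\lambda_2=1.618\ldots$ and $\lambda_3=1.465\ldots$. We prove the following bounds on the least possible $s$.

| Records | Lower bound | Upper bound |
|---|---|---|
| With withdrawals, $m\ge4^{n(p+1)}$ | $\lambda_p^n/(8pn^2)-1$ | $O(n^3\lambda_p^n\log m)$ |
| Append-only, unrestricted length | $2^{n/p}/(8n)$ | $O(pn^3\log^2 n\cdot2^{n/p})$ |

The first row is the main result. Since $\lambda_p^p>2$ for $p\ge2$, withdrawals increase the memory exponentially for every fixed $p\ge2$.

Section 2 gives the algorithm for records with withdrawals. Section 3 treats the append-only model. Section 4 constructs the adversaries that prove the lower bounds.

## 2 Separating Evaluation algorithm

Let $x\in R\subseteq X$. A vector $v$ *blocks* $x$ in $R$ if $x\in v^-$ and $v^+\subseteq R$. If no vector of the sample does so, $x$ is *free* in $R$. We write $\mathrm{top}_\pi(R)$ for the most important element of $R$ in the order $\pi$. The following observation underlies SamEv.

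**Lemma 1** *(i) If $\pi$ is consistent, then $\mathrm{top}_\pi(R)$ is free in $R$ for every nonempty $R$. (ii) If $x_i$ is free in $\{x_i,\dots,x_n\}$ for every $i$, then the order $x_1,\dots,x_n$ is consistent.*

**Proof:** If $v$ blocks $\mathrm{top}_\pi(R)$ in $R$, then an element of $v^-$ precedes all of $v^+$, so $\pi$ evaluates $v$ to $-1$. Conversely, if the most important nonzero coordinate of $v$ is $x_i\in v^-$, then $v$ blocks $x_i$ in $\{x_i,\dots,x_n\}$. ∎

In a set of size $a+1$, only vectors with $|v^+|\le a$ can block a criterion. Our algorithm therefore runs a version of SamEv for each $a$, in which larger vectors may be overlooked. For large $a$ the run needs few phases. For small $a$ it can perform many phases in one pass.

Call a family $\mathcal S$ of subsets of $X$ *separating* if, for all disjoint $A,T\subseteq X$ with $|A|+p|T|\le n-1$, some $S\in\mathcal S$ contains $A$ and is disjoint from $T$. Families of this kind are a standard tool for computing representative sets (see Fomin *et al.* 2016).

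**SepEv Algorithm**

*Initialization.* Fix a smallest separating family $\mathcal S$. For $a=0,\dots,n-1$ let $\sigma_a$ be an empty list and put $k_a=\lfloor(n-1-a)/p\rfloor$.

*Iteration part.* Repeat the following $p$ times, for all $a$ in parallel.

1. Let $R$ be the set of criteria not in $\sigma_a$. In one pass compute, for each $S\in\mathcal S$ and $x\in R$, the number $c(S,x)$ of sample vectors with $v^+\subseteq S\cap R$ and $x\in v^-$.
2. Put $T:=\emptyset$. While $|T|\le k_a$ and $|\sigma_a|<n-a$:
   - find the smallest $x\in R\setminus T$ such that $c(S,x)=0$ for every $S\in\mathcal S$ disjoint from $T$;
   - if there is none, stop and report inconsistency;
   - otherwise append $x$ to $\sigma_a$ and add it to $T$.

*Output.* Put $Y:=X$. For $a=n-1,\dots,0$, output the first element of $\sigma_a$ that lies in $Y$ and remove it from $Y$.

**Example:** Let $n=4$ and $p=2$. For illustration, use the separating family formed by $X$ and the four singletons. Take the sample $(-1,1,1,0)$, $(0,-1,0,1)$, $(0,1,-1,0)$, $(1,0,-1,0)$. We obtain $\sigma_3=(4)$, $\sigma_2=(4,2)$, $\sigma_1=(4,1,2)$ and $\sigma_0=(4,1,2,3)$. The last two lists wrongly put $1$ before $2$, because they overlook the first vector. They are consulted only for sets in which that vector blocks nothing, and the output is the consistent order $4,2,1,3$.

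**Theorem 1** *SepEv evaluates every record of length at most $m$, with or without withdrawals, in $p$ passes and with $O(n^3\lambda_p^n\log m)$ bits of memory.*

**Proof:** If the algorithm stops in step 2, every element of the nonempty set $R\setminus T$ is blocked in $R\setminus T$. By Lemma 1(i) there is no consistent order.

Suppose that it does not stop. Since $p(k_a+1)\ge n-a$, each list $\sigma_a$ reaches length $n-a$. Consider the moment when $x$ is appended to $\sigma_a$. We claim that no sample vector with $|v^+|\le a$ blocks $x$ in $R\setminus T$. Such a vector would satisfy $|v^+|+p|T|\le a+pk_a\le n-1$. Some $S\in\mathcal S$ would then contain $v^+$ and avoid $T$, giving $c(S,x)>0$.

Now let $|Y|=a+1$. The list $\sigma_a$ meets $Y$. Let $x$ be its first element in $Y$. When $x$ was appended we had $Y\subseteq R\setminus T$, and any vector blocking $x$ in $Y$ has $|v^+|\le a$. Hence $x$ is free in $Y$, and the output is consistent by Lemma 1(ii).

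To bound $|\mathcal S|$, form a random set by including each criterion independently with probability $1/\lambda$. Since $1-1/\lambda=\lambda^{-p}$, this set separates a given admissible pair $(A,T)$ with probability
$$\lambda^{-|A|-p|T|}\ge\lambda^{-(n-1)}.$$
There are at most $3^n$ pairs, so $\lceil2n\lambda^{n-1}\rceil$ independent sets fail to be separating with probability at most $3^ne^{-2n}<1$. Thus $|\mathcal S|=O(n\lambda^n)$, and exhaustive search finds $\mathcal S$ within the stated memory. The algorithm keeps at most $n^2|\mathcal S|$ counters of $O(\log m)$ bits, which additions increase and withdrawals decrease. ∎

**Remark:** SamEv also detects insufficient samples, those with several consistent orders. Any evaluation algorithm can do so with $O(n^2)$ times the memory and no further passes. For each ordered pair $(x,y)$, run a copy with one extra vector requiring $x$ to precede $y$. The sample is insufficient exactly when both directions are consistent for some pair.

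## 3 Append-only model

Without withdrawals, a vector can be acted on as soon as it is read. We use this to find a free criterion in every nonempty subset of $X$. Put
$$K=\lceil2^{n/p}\rceil,\qquad \Lambda=\lceil\log_2n!\rceil,\qquad \delta=\frac1{8nK}.$$

Let $V$ be the family of sets for which no free criterion is known yet. On a consistent sample, each pass will shrink $V$ by a factor $K$, much as thresholds shrink in the set cover algorithm of Chakrabarti and Wirth (2016). During a pass we watch a decreasing collection $G$ of pairs $(R,x)$ with $x\in R\in V$. A weighted vote of the orders, with a very low threshold, decides which pairs are abandoned. This way of trading two kinds of mistakes comes from Helmbold, Littlestone and Long (2000).

An order is *alive* if it is consistent with the vectors stored in the current pass. Its *loss* $L(\pi)$ is the number of sets $R\in V$ with $(R,\mathrm{top}_\pi(R))\notin G$. Its *weight* is $2^{\lfloor L(\pi)/\beta\rfloor}$ if it is alive and $0$ otherwise, where $\beta$ is set below. A pair $(R,x)$ is *light* if the orders with $\mathrm{top}_\pi(R)=x$ have at most $\delta$ times the total weight.

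**VoteEv Algorithm**

*Initialization.* Let $V$ consist of all nonempty subsets of $X$.

*Iteration part.* Repeat the following $p$ times.

1. If $|V|<2K\Lambda$, test all pairs directly in one pass, let $G$ be the set of free pairs, and go to 4.
2. Put $\beta:=\lfloor|V|/(2K\Lambda)\rfloor$ and $G:=\{(R,x):x\in R\in V\}$, and begin a pass.
3. Perform *steps* until the pass ends. Each step first determines the light pairs of $G$.
   - If there are more than $\beta$, it deletes the first $\beta$ of them, in a fixed enumeration.
   - Otherwise it deletes them all and reads on until a vector blocks $x$ in $R$ for some $(R,x)\in G$. It stores that vector. If the record is exhausted first, the pass ends.
4. Remove from $V$ every set that occurs in a pair of $G$.

*Output.* If $V\ne\emptyset$, report inconsistency. Otherwise build an order by Lemma 1(ii), using the pairs found.

**Theorem 2** *VoteEv evaluates every append-only record, of any length, in $p$ passes. It can be implemented with $O(pn^3\log^2n\cdot2^{n/p})$ bits of memory, including work space.*

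**Proof:** We first show that every pair in $G$ at the end of a pass is free. This is clear for a direct test. In any other pass, a vector that was not stored blocks no pair of the final $G$, because $G$ only decreases. If a stored vector blocks $x$ in $R$, then by Lemma 1(i) no order with $\mathrm{top}_\pi(R)=x$ stays alive. The pair is light from then on, and the last step deletes all light pairs. Consequently any order returned is consistent.

Next consider a pass with $|V|\ge2K\Lambda$, so that $\beta\ge|V|/(4K\Lambda)$. Define
$$\Phi=\sum_{\pi\text{ alive}}2^{L(\pi)/\beta}.$$
Each term lies between the weight of $\pi$ and twice that weight. Suppose that a step deletes $d\le\beta$ pairs, of which $d_\pi$ have the form $(R,\mathrm{top}_\pi(R))$. The term of $\pi$ is multiplied by $2^{d_\pi/\beta}\le1+d_\pi/\beta$. As the pairs are light, $\Phi$ increases by at most $2\delta\Phi d/\beta$.

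If the step also stores a vector, this vector blocks a pair that was not light at the start of the step. The orders supporting that pair die, which removes at least $\delta\Phi/2$. In both estimates $\Phi$ is the value at the start of the step. At most $n|V|$ pairs are deleted in total, so after $t$ vectors have been stored,
$$\Phi\le n!\exp\left(\frac{|V|}{4K\beta}-\frac{\delta t}2\right)\le n!\,e^{\Lambda-\delta t/2}.\tag{1}$$

A consistent order $\pi$ remains alive, so the first inequality gives
$$L(\pi)\le\beta\Lambda+\frac{\log_2e}{4}\cdot\frac{|V|}{K}<\frac{|V|}{K}.$$
At most $L(\pi)$ sets remain in $V$. On a consistent sample a direct test leaves none. Since $K^p>2^n-1$, the family $V$ is empty after $p$ passes whenever a consistent order exists. This proves correctness.

We turn to the memory. A vector can be stored only while some order is alive, because otherwise all pairs are light. At such a time $\Phi\ge1$, so by (1) a pass stores at most $32nK\Lambda+1$ vectors. It has at most $n|V|/\beta\le4nK\Lambda$ steps that read nothing. The total number of steps is therefore $D=O(pnK\Lambda)$.

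We do not store $V$ and $G$ explicitly. We keep the value of $\beta$ for each pass, the type and stored vector of each step, and the results of the direct tests. Membership in $V$ or $G$ after a given step is recomputed by looping over orders and pairs, with recursive membership tests for earlier stages. By (1), all sums of weights have $O(n\log n)$ bits, so each level of recursion needs $O(n\log n)$ bits. The depth is $O(D+p)$, and the total memory is $O(pnK\Lambda\cdot n\log n)$, as claimed. ∎

## 4 Adversarial models

We now let an adversary who knows the algorithm choose the record. It removes the passes one at a time, following the pass elimination scheme of Guha and McGregor (2008). Each pass costs it $k$ criteria, which it places at the top of the remaining order.

The construction rests on the extremal example in the set-pair theorem of Bollobás (1965). If $|W|=a+k$ and $T$ is a $k$-subset of $W$, exactly one $a$-subset of $W$ avoids $T$. An algorithm with little memory cannot keep track of all these subsets, and $T$ is chosen only after they have been read.

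### 4.1 Elimination of a pass

Fix integers $a,k\ge1$ and put $N=\binom{a+k}{k}$. A *rule* on $R\subseteq X$ is a pair $(A,x)$ with $A\subseteq R$, $|A|=a$ and $x\in R\setminus A$. We identify it with the vector having $v^+=A$ and $v^-=\{x\}$. A *frame* on $R$ is a pair $(W,x)$ with $W\subseteq R$, $|W|=a+k$ and $x\in R\setminus W$.

A *board* on $R$ is an array with one column for each rule on $R$, in which some cells are declared *dead*. A *filling* puts $-1$, $0$ or $1$ in each cell, with $0$ in every dead cell. Its *content* is the vector of column sums.

A *$q$-pass program* has at most $2^s$ states and reads a filling $q$ times, row by row. Its next state is an arbitrary function of the current state, the pass number, the row number and the entries of the row. Its *result* is its final state. A $0$-pass program has a constant result.

**Lemma 2** *Let $|R|\ge a+k+1$, and let $b$ be the number of frames on $R$. Consider a board on $R$ with $NbM$ rows and a fraction at most $\varepsilon$ of dead cells, and a $q$-pass program $P$ for it, where $q\ge1$. Then there are*

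- *a set $T\subseteq R$ of size $k$,*
- *a board on $R\setminus T$ with $M$ rows and a fraction at most $\varepsilon+2(s+1)/N$ of dead cells,*
- *a $(q-1)$-pass program $P'$ for the new board, and*
- *a map $\Psi$ from fillings of the new board to fillings of the old one,*

*such that the following holds for every filling $y$. The result of $P$ on $\Psi(y)$ equals the result of $P'$ on $y$. The content of $\Psi(y)$ agrees with that of $y$ on the rules on $R\setminus T$, is zero on the rules $(A,x)$ with $x\in T$, and is nonnegative on all other rules.*

**Proof:** Put $\ell=bM$, so the board has $N\ell$ rows.

*Choice of an interval.* In each column reserve the last $2\ell$ cells that are not dead, or all such cells if there are fewer. Call a cell *good* if it is neither dead nor reserved. The fraction of cells that are not good is at most $\varepsilon+2/N$. Divide the rows into $N$ intervals of length $\ell$, and choose an interval $I$ in which the same bound holds. A good cell is followed by $2\ell$ reserved cells in its column, so:

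$(*)$ A column with a good cell in $I$ has at least $\ell$ cells after $I$ that are not dead.

*Assignment of frames.* Divide $I$ into $M$ groups of $b$ consecutive rows. In each group assign the frames bijectively to the rows. In a row with frame $(W,x)$, *mark* the $N$ cells in the columns $(A,x)$ with $A\subseteq W$. Every rule arises from the same number of frames. Under uniformly random bijections, all cells of $I$ are therefore equally likely to be marked. Hence we can fix the bijections so that a fraction at most $\varepsilon+2/N$ of the marked cells are not good.

*The first pass.* Fill the rows before $I$ with zeros, and go through the rows of $I$ in order. Suppose that the state before a row has been fixed and that the row has $g$ good marked cells. Among the $3^g$ ways to fill these cells, with zeros elsewhere, at least $3^g2^{-s}$ lead to the same next state. Fix that state, and call these fillings of the row its *class*.

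Call a good marked cell *open* if all three values occur in it within the class. If $d$ good marked cells of the row are not open, the class has at most $3^{g-d}2^d$ members. Thus $(3/2)^d\le2^s$, and $d\le2s$. In total, a fraction at most $\varepsilon+2(s+1)/N$ of the marked cells are not open.

*Choice of $T$.* Consider the triples $(T,j,(A,x))$, where $T$ is a $k$-subset of $R$, $1\le j\le M$, and $(A,x)$ is a rule on $R\setminus T$. They correspond bijectively to the marked cells: take column $(A,x)$ in the row of group $j$ with frame $(A\cup T,x)$. Each $T$ occurs in equally many triples. Choose $T$ so that a fraction at most $\varepsilon+2(s+1)/N$ of its cells are not open. In the new board, declare the cell in row $j$ and column $(A,x)$ dead exactly when the corresponding marked cell is not open.

*Definition of $\Psi$.* Call a rule $(A,x)$ on $R$ *harmless* if $A$ meets $T$ and $x\notin T$. Call a row of $I$ with frame $(W,x)$ *active* if $T\subseteq W$ and its cell in column $(W\setminus T,x)$ is open. Every other marked cell of an active row lies in a harmless column, because $W\setminus T$ is the only $a$-subset of $W$ that avoids $T$. Given $y$, fill the old board as follows.

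1. The rows before $I$ are zero.
2. An active row of group $j$ receives the first member of its class whose entry in column $(W\setminus T,x)$ equals the entry of $y$ in row $j$ and that column.
3. Every other row of $I$ receives the first member of its class.
4. In each column that is not harmless, the cells after $I$ cancel the sum of the entries made in item 3.
5. In each harmless column with a good cell in $I$, we put $+1$ in $\ell$ cells after $I$.

All remaining entries are zero. Items 4 and 5 can avoid the dead cells by $(*)$, since nonzero entries in $I$ lie in good cells and a column has only $\ell$ cells in $I$. Both items are carried out in a fixed way, independent of $y$.

In a column that is not harmless, only item 2 contributes to the content. This contribution is the content of $y$ for a rule on $R\setminus T$, and zero for a rule with $x\in T$. In a harmless column, item 5 makes the sum nonnegative. So the content is as required.

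*Definition of $P'$.* Every row of $I$ is taken from its class, and the rows outside $I$ are fixed. Hence the first pass of $P$ on $\Psi(y)$ ends in a state independent of $y$. Let $P'$ start in that state. Group $j$ depends only on row $j$ of $y$, so $P'$ can simulate the whole group in one transition. The fixed rows before and after $I$ are absorbed into its first and last transitions of each pass. Thus $P'$ simulates the remaining $q-1$ passes with the same set of states. ∎

### 4.2 Adversary with withdrawals

**Theorem 3** *Suppose that a deterministic $p$-pass algorithm with $s$ bits of memory evaluates every record of length at most $4^{n(p+1)}$. Then, for all integers $a,k\ge1$ with $n=pk+a+1$,*
$$s+1\ge\frac1{2p(a+1)}\binom{a+k}{k}.\tag{2}$$
*In particular, $s+1\ge\lambda_p^n/(8pn^2)$. The same bounds hold if the algorithm only decides consistency, or only finds a consistent order when one is promised to exist. They hold even if all withdrawals come after all additions.*

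**Proof:** Let $b_i$ be the number of frames on a set of size $n-(i-1)k$. Take a board on $X$ with $M_0=\prod_{i=1}^pNb_i$ rows and no dead cells. The number $Nb_i$ counts triples $(T,A,x)$ with disjoint parts, so $Nb_i\le n3^{n-1}\le4^n$ and $M_0\le4^{np}$.

Turn a filling into a sequence of operations as follows. Read it row by row, and for a cell with entry $z$ add $1+z$ copies of the rule of its column. At the end withdraw $M_0$ copies of every rule. If the content is nonnegative, this is a valid record, and the content gives the multiplicities in its sample. Its length is at most $3M_0\cdot n2^{n-1}\le4^{n(p+1)}$.

The algorithm defines a $p$-pass program for this board. The withdrawals are absorbed into the transition for the last row, and any undefined transitions are chosen arbitrarily. Apply Lemma 2 $p$ times. We obtain disjoint sets $T_1,\dots,T_p$ and a board with one row on the set $R$ of the remaining $a+1$ criteria. Its $a+1$ columns are the rules $(R\setminus\{x\},x)$, and a fraction at most $2p(s+1)/N$ of its cells are dead.

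Suppose that (2) fails. Then this fraction is less than $1/(a+1)$, so no cell is dead. For $Y\subseteq R$, put $1$ in the columns with $x\in Y$ and $0$ in the others, and apply the $p$ maps $\Psi$. The resulting filling has nonnegative content, so it gives a valid record $\rho_Y$. The last program has no passes, so the algorithm ends in the same state on all the records $\rho_Y$.

The sample of $\rho_Y$ contains the rules $(R\setminus\{x\},x)$ with $x\in Y$. Each of its other rules $(A,x)$ satisfies, for some $i$,
$$A\cap T_i\ne\emptyset\quad\text{and}\quad x\notin T_1\cup\dots\cup T_i.$$
If $Y\ne R$, any order that begins with $T_1,\dots,T_p$ and continues with an element of $R\setminus Y$ is therefore consistent. On the other hand, Lemma 1(i) shows that every consistent order has $\mathrm{top}_\pi(R)\notin Y$.

Thus $\rho_\emptyset$ is consistent and $\rho_R$ is not, so the algorithm cannot decide consistency. For distinct $x,x'\in R$, the records $\rho_{R\setminus\{x\}}$ and $\rho_{R\setminus\{x'\}}$ are both consistent but have no consistent order in common. So the algorithm cannot find an order under the promise either. This proves (2).

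It remains to choose $a$ and $k$. Let
$$F(t)=\sum_{\substack{a,k\ge0\\a+pk=t}}\binom{a+k}{k}.$$
Then $F(t)=1$ for $0\le t<p$, and $F(t)=F(t-1)+F(t-p)$ for $t\ge p$. By induction, $F(t)\ge\lambda^{t-p+1}$. Also,
$$\lambda^p-1\le p\lambda^{p-1}(\lambda-1)=p.\tag{3}$$
Hence $F(n-1)\ge\lambda^n/(2p)$. This sum has at most $2n/p$ terms, so one of them is at least $\lambda^n/(4n)$. If that term has $a,k\ge1$, then (2) gives $s+1\ge\lambda^n/(8pn^2)$. Otherwise the term equals $1$ and the bound is trivial. ∎

**Corollary 1** *Fix an integer $c\ge1$. A deterministic algorithm that evaluates all records of length at most $4^{n^2}$ with $O(n^c)$ bits needs at least $(1-o(1))\,n/(c+3)$ passes.*

**Proof:** Put $k=c+3$ and fix $\eta>0$. If $p\le(1-\eta)n/k$, then $a=n-1-pk\ge\eta n-1$, and (2) gives $s=\Omega(n^{k-2})=\Omega(n^{c+1})$. ∎

On these records SamEv with counters uses $n$ passes and $O(n^3)$ bits. No deterministic algorithm with polynomial memory improves its number of passes by more than a constant factor.

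### 4.3 Append-only adversary

For completeness we show that Theorem 2 is also tight up to a polynomial factor. The proof encodes pointer chasing and applies the standard deterministic argument of Nisan and Wigderson (1993).

**Theorem 4** *A deterministic $p$-pass algorithm that evaluates every append-only record needs at least $2^{n/p}/(8n)$ bits.*

**Proof:** Take a criterion $u$ and disjoint sets $W_1,\dots,W_p\subseteq X\setminus\{u\}$ of size $w=\lfloor(n-1)/p\rfloor$. For $1\le i\le p$ let $\mathcal Z_i$ consist of the $H=\binom{w}{\lceil w/2\rceil}$ subsets of $W_i$ of size $\lceil w/2\rceil$. Put $\mathcal Z_0=\{\{u\}\}$ and $\mathcal Z_{p+1}=\{\emptyset,\{u\}\}$.

Given maps $f_i:\mathcal Z_i\to\mathcal Z_{i+1}$ for $0\le i\le p$, let segment $i$ list the vectors with $v^+=A$ and $v^-=f_i(A)$, for $A\in\mathcal Z_i$. The record consists of segments $p,p-1,\dots,0$. Put $Z_0=\{u\}$ and $Z_{i+1}=f_i(Z_i)$. In a consistent order the top of $Z_i$ precedes all of $Z_{i+1}$, so none exists if $Z_{p+1}=\{u\}$. If $Z_{p+1}=\emptyset$, every order beginning with $W_1\setminus Z_1,\dots,W_p\setminus Z_p,u,Z_1,\dots,Z_p$ is consistent.

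Call an argument *rich* for a family of maps if more than half of the possible values occur at it. A family containing at least a fraction $2^{-t}$ of all maps has at most $t$ arguments that are not rich. Suppose that $ps\le H/2$. Initially let $\mathcal F_i$ contain all choices of $f_i$, so that $Z_0$ is rich for $\mathcal F_0$.

In pass $j$, shrink $\mathcal F_p,\dots,\mathcal F_j$ in turn, each by a factor at most $2^s$, to fix the state after its segment. Now $\mathcal F_j$ has at most $js\le H/2$ arguments that are not rich. Since $Z_{j-1}$ is rich for $\mathcal F_{j-1}$, we can fix $f_{j-1}\in\mathcal F_{j-1}$ so that $Z_j$ is rich for $\mathcal F_j$. Segments $j-1,\dots,0$ are now fixed, and so is the state at the end of the pass.

After pass $p$ both values of $Z_{p+1}$ remain possible with the same final state, a contradiction. Thus
$$s>\frac H{2p}\ge\frac{2^w}{2p(w+1)}\ge\frac{2^{n/p}}{8n},$$
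where we used $w\ge n/p-1$ and $p(w+1)\le2n$. ∎

## 5 Summary and open questions

Up to factors polynomial in $n$, deterministic evaluation in $p$ passes takes memory $\lambda_p^n$ on records of length up to $4^{n^2}$ with withdrawals, and $2^{n/p}$ on append-only records. From (3) and $\lambda^{p-1}=1/(\lambda-1)$ we get $\ln\lambda_p\sim(\ln p)/p$. With $p=\lceil n/\log_2n\rceil$ passes, polynomial memory therefore suffices without withdrawals, while $n^{(1+o(1))\log_2n}$ bits are needed with them.

The adversary of Theorem 3 depends on the algorithm, and we do not know whether randomized algorithms obey the same bound. Its records are very long and repeat vectors, so the case of short records remains open. Its samples need not determine a unique order, and a promise of sufficiency might help the learner. Finally, VoteEv is very slow. It would be interesting to achieve $O(n/\log n)$ passes on append-only samples of any length with polynomial memory and polynomial time per vector.
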